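\documentclass[a4paper,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tU}{\widetilde U}
\newcommand{\tV}{\widetilde V}
\newcommand{\tT}{\widetilde T}
\newcommand{\tu}{\tilde u}
\newcommand{\tv}{\tilde v}
\newcommand{\Ne}{\mathcal{N}_{\eps}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Matrix Completion via Maximizing Correlation:\\ How Many Entries Beyond the Degrees of Freedom?}
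\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Cui and Liu complete an $n\times n$ matrix of rank $r$ by minimizing the nuclear norm minus a correlation with a prior. With a very accurate prior, their guarantee uses $O(rn\log n)$ random entries. We ask how few entries this program needs when the prior is also used to choose them. The rank is fixed, and one pattern must recover every matrix whose singular factors are within $\eps/\sqrt n$ of the prior in each row, for small $\eps$. Suppose that $r\ge2$, that the prior has bounded coherence, and that its rescaled rows fill a ball. Then the answer is $r(2n-r)+ne^{-\Theta(1/\eps)}$, up to one entry. In particular, exactly $r(2n-r)$ entries suffice up to an error of order $1/\log n$, and no further. The lower bound holds for every pattern and every prior of bounded coherence. With $\eps^2$ in place of $\eps$, it holds for every linear correction of the nuclear norm that is fixed before the entries are seen. For rank-one priors and cluster priors of bounded coherence the answer is different: it is $r(2n-r)+\Theta(\eps n)$ once $\eps$ exceeds a constant times $n^{-1/2}$.
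\end{abstract}

\section{Introduction}

Matrix completion asks for a matrix $X^\star\in\R^{n\times n}$ of rank $r$, given its entries on a pattern $\Omega$. The standard method minimizes the nuclear norm \cite{CR}. In applications such as clustering with features or tracking a slowly changing matrix, one also has estimates $\tU,\tV\in\R^{n\times r}$ of the singular factors. Zhang, Cui and Liu \cite{ZCL} use them in the program
\begin{equation}\label{prog}
\min_X\ \norm{X}_*-\lambda\ip{\Phi}{X}\quad\text{s.t.}\quad X_{ij}=X^\star_{ij},\ (i,j)\in\Omega,
\end{equation}
with $\Phi=\tU\tV^T$ and $\lambda\in[0,1]$. For incoherent matrices and priors, they prove that $O(rn\log n)$ random entries suffice when the prior has Frobenius error $O(\sqrt{r\log n/n})$. They also ask how $\Phi$ could be chosen better.

Under uniform sampling the logarithm must stay, since every row has to be observed. However, the prior is known before any entry is read, so it can guide the sampling as well. The only evident limit is then the number $r(2n-r)$ of degrees of freedom. This paper determines how close \eqref{prog} can come to that limit, in terms of the row-wise error $\eps/\sqrt n$ of the prior. We fix $r$, require one pattern to serve all matrices within that error, and call $|\Omega|-r(2n-r)$ the \emph{excess}. For priors of bounded coherence and small $\eps$, we prove the following.
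\begin{itemize}
\item \textbf{A lower bound for all patterns.} The excess is at least $ne^{-C/\eps}-1$. For an arbitrary $\Phi$ it is at least $ne^{-C/\eps^2}-1$.
\item \textbf{A matching construction.} If $r\ge2$ and the rescaled rows of the prior fill a ball, an excess of $ne^{-c/\eps}$ suffices. The excess is zero when $\eps<c/\log n$.
\item \textbf{A different law for clusters.} For rank-one priors and cluster priors, the least excess is $\Theta(\eps n)$ when $\eps\ge Cn^{-1/2}$.
\end{itemize}

\begin{table}[h]
\caption{Entries needed for fixed rank and bounded coherence. The first two rows concern one matrix and hold with high probability. The last three concern all matrices within a small row-wise error $\eps/\sqrt n$ of the prior.}
\label{tab}
\centering
\begin{tabular}{llll}
\toprule
Prior & Pattern & Number of entries & Reference\\
\midrule
None & Random & $\Theta(n\log n)$ & \cite{CT,Har,Yan}\\
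Polynomially small error & Random & $O(n\log n)$ & \cite{ZCL,EYW}\\
Rows fill a ball, $r\ge2$ & Best & $r(2n-r)+ne^{-\Theta(1/\eps)}+O(1)$ & Corollary \ref{cor:sharp}\\
Any, with any $\Phi$ & Best & $\ge r(2n-r)+ne^{-C/\eps^2}-1$ & Theorem \ref{thm:lower}\\
Rank one or clusters, $\eps\ge Cn^{-1/2}$ & Best & $r(2n-r)+\Theta(\eps n)$ & Theorem \ref{thm:cluster}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

Table \ref{tab} compares the results. Hariri \cite{Har} and Yan et al.\ \cite{Yan} recently showed that plain nuclear norm minimization needs only $O(\eta rn\log n)$ uniform samples at coherence $\eta$. This matches the lower bound of Cand\`es and Tao \cite{CT}. The logarithm saved in \cite{ZCL}, and earlier by the weighted program of Eftekhari, Yang and Wakin \cite{EYW}, is thus no longer a benefit of the prior under uniform sampling. Remark 4 of \cite{EYW} notes that an inexact prior leaves all the degrees of freedom to be determined.

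A nuclear norm with a linear correction was studied before by Miao, Pan and Sun \cite{MPS}. It is a known principle that a nondegenerate semidefinite relaxation stays exact in some neighborhood of a point at which it is exact \cite{CAPT}. Our question is how large that neighborhood can be. Expander patterns have been used for exact convex completion under additional incoherence assumptions \cite{BJ}, with a constant multiple of the degrees of freedom. The skeleton formula \cite{GTZ} recovers a matrix from $r$ suitable rows and columns, which have zero excess. Our lower bounds are therefore limits of the convex program, and not of all algorithms.

The proofs use the analogy between completion and rigidity of Singer and Cucuringu \cite{SC}. The closest construction that we know is the family of rigidity expanders of Lew, Nevo, Peled and Raz \cite{LNPR}, which has a spectral gap and a linear excess of edges. We need bounds in the maximum norm and an excess that may vanish. Our lower bound is modeled on the logarithmic gap between oblivious and adaptive routing in expanders; see Goyal, Olver and Shepherd \cite{GOS}. Here the degrees are unbounded, the capacity constraint is a spectral norm, and the routing is oblivious only modulo a subspace. Spreading a load one bit at a time goes back to Valiant \cite{Val}, and our gates are an instance of von Staudt's arithmetic with projective configurations.

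\subsection{Organization}

Section \ref{sec:pre} sets up the problem. Section \ref{sec:main} states the lower bound and the matching guarantee. Section \ref{sec:case} treats cluster priors, and Section \ref{sec:con} concludes. The appendices contain the proofs.

\section{Preliminaries}\label{sec:pre}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\R^\Omega$ for the matrices supported on $\Omega$. Powers and products of vectors are taken entrywise.

\subsection{Convex Geometry}

Write $X^\star=U\Sigma V^T$, where $U,V\in\R^{n\times r}$ have orthonormal columns and $\Sigma$ is symmetric positive definite. The tangent space $T=\{AV^T+UB^T\}$ has dimension $r(2n-r)$. Its orthogonal projection satisfies $\cP_TY=\cP_TW$ if and only if $YV=WV$ and $Y^TU=W^TU$. The subgradients of the nuclear norm at $X^\star$ are the matrices $Z$ with $\cP_TZ=UV^T$ and $\norm{\cP_{T^\perp}Z}\le1$.

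\begin{proposition}[cf.\ \cite{CR,ZCL}]\label{prop:cert}
(a) If $X^\star$ solves \eqref{prog}, some $Z\in\lambda\Phi+\R^\Omega$ has $\norm Z\le1$, $ZV=U$ and $Z^TU=V$.

(b) If $\cP_T(\R^\Omega)=T$, and some $Z\in\lambda\Phi+\R^\Omega$ has $\cP_TZ=UV^T$ and $\norm{\cP_{T^\perp}Z}<1$, then $X^\star$ is the unique solution.
\end{proposition}

Part (a) is the first-order optimality condition. In (b), a feasible perturbation $H\ne0$ is not in $T$, and it raises the objective by at least $(1-\norm{\cP_{T^\perp}Z})\norm{\cP_{T^\perp}H}_*$.

\subsection{Accuracy, Excess and Dispersion}

A \emph{prior} is a pair $\tU,\tV\in\R^{n\times r}$ with orthonormal columns. Its rescaled rows are $\tu_i=\sqrt n\,\tU^Te_i$ and $\tv_j=\sqrt n\,\tV^Te_j$. The vectors $u_i,v_j$ are defined from $U,V$ in the same way. The \emph{coherence} of the prior is
\[
\eta=\frac1r\max_{i,j}\{\norm{\tu_i}^2,\norm{\tv_j}^2\}\ge1 .
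\]

\begin{definition}[Least excess]
Let $\Ne$ be the set of matrices $U\Sigma V^T$ as above with $\norm{u_i-\tu_i}\le\eps$ and $\norm{v_j-\tv_j}\le\eps$ for all $i,j$. A pattern \emph{works} for $\lambda\Phi$ if every $X^\star\in\Ne$ is the unique solution of its program \eqref{prog}. Let $k(\eps)$ be the least excess of a pattern that works for $\lambda\tU\tV^T$ with some $\lambda\in[0,1]$. Let $k_*(\eps)\le k(\eps)$ be the least excess when $\lambda\Phi$ may be any matrix.
\end{definition}

The singular values are unrestricted. The pattern and $\lambda\Phi$ may depend on each other, on the prior and on $\eps$, but not on the observed values.

\begin{definition}[Dispersed prior]
Put $\delta=\log^{-2}n$. A list of $n$ vectors in $\R^r$ is \emph{$\kappa$-dispersed} if there is a ball $\mathcal B\subset\{x:\norm x\le1/\kappa\}$ of radius $\kappa$ such that every ball of radius $\delta$ inside $\mathcal B$ contains at least $\kappa\delta^rn$ of the vectors. A prior is $\kappa$-dispersed if both $(\tu_i)$ and $(\tv_j)$ are.
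\end{definition}

\subsection{Related Results}

We use two standard facts.

\begin{proposition}[Auerbach bases]\label{prop:auer}
Let $g$ be a bounded map from a set into a real vector space of dimension $d$. There are at most $d$ points $w^l$ such that every value of $g$ equals $\sum_lc_lg(w^l)$ with all $|c_l|\le2$.
\end{proposition}

To see this, choose a basis among the values whose determinant in their span is at least half the supremum, and apply Cramer's rule.

\begin{proposition}[Routing in expanders]\label{prop:exp}
There is an absolute constant $C$ with the following property. For every $h\ge1$ there is a simple graph on $h$ vertices with degrees at most $C$, in which every vector in $[-1,1]^h$ with sum zero is the net outflow of a flow bounded by $C$ on each edge.
\end{proposition}

This is the max-flow min-cut theorem applied to a bounded-degree edge expander \cite{HLW}.

\section{Performance Limits and Guarantees}\label{sec:main}

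The first theorem applies to every sampling pattern. It is proved in Appendices \ref{app:lower} and \ref{app:route}.

\begin{theorem}\label{thm:lower}
For all $r\ge1$ and $\eta_0\ge1$ there is a constant $C$ such that, for every prior of coherence at most $\eta_0$ and every $0<\eps\le1$,
\[
k(\eps)\ge ne^{-C/\eps}-1,\qquad k_*(\eps)\ge\max\{ne^{-C/\eps^2}-1,\,0\}.
\]
\end{theorem}

The second theorem shows that the exponential in the first bound is attained. It is proved in Appendices \ref{app:upper} and \ref{app:truss}.

\begin{theorem}\label{thm:upper}
For all $r\ge2$ and $\kappa>0$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let the prior be $\kappa$-dispersed with coherence $\eta$, and let $0<\eps\le c/\eta$. Then some pattern with
\[
|\Omega|\le r(2n-r)+ne^{-c/\eps}
\]
works for $\Phi=\tU\tV^T$ and $\lambda=1$.
\end{theorem}

Since the excess is an integer, the two theorems give the following.

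\begin{corollary}\label{cor:sharp}
Fix $r\ge2$, $\kappa$ and $\eta_0$. There are $c,C>0$ such that, for large $n$, every $\kappa$-dispersed prior of coherence at most $\eta_0$ satisfies
\[
ne^{-C/\eps}-1\le k(\eps)\le ne^{-c/\eps}\qquad(0<\eps\le c).
\]
In particular, $k(\eps)=0$ if $\eps<c/\log n$, and $k(\eps)>0$ if $\eps>C/\log n$.
\end{corollary}

\begin{remark}[Random priors]
Let $\tU=G(G^TG)^{-1/2}$, where the rows of $G$ are independent and either standard Gaussian or uniform on $[-\sqrt3,\sqrt3]^r$, and let $\tV$ have the same law. With probability tending to one, the prior is $\kappa$-dispersed for some $\kappa=\kappa(r)$. Indeed, take a $\delta/4$-net of the unit ball with $O(\delta^{-r})$ points. By Chernoff's bound, each net point is within $\delta/4$ of at least $c\delta^rn$ rows of $G$. By Chebyshev's inequality, $\norm{G^TG/n-I}\le n^{-1/3}$, so passing to the $\tu_i$ moves these rows by $o(\delta)$.

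In the uniform case $\eta=O(1)$, and Corollary \ref{cor:sharp} applies. In the Gaussian case the factors are Haar distributed and $\eta=O(\log n)$. Theorem \ref{thm:upper} then still gives exactly $r(2n-r)$ entries at $\eps=c'/\log n$.
\end{remark}

\begin{remark}[Reliability of the prior]
On $\Ne$, the error $\norm{UV^T-\cP_T(\tU\tV^T)}_F$ used in \cite{ZCL} is at most $2\eps$ and can be of order $\eps$. The bound $O(rn\log n)$ in \cite{ZCL} needs this error to be $O(\sqrt{r\log n/n})$. For the priors of Corollary \ref{cor:sharp}, a designed pattern tolerates an evenly spread error of order $1/\log n$ with no oversampling. An error $c/\log(1/\gamma)$, which does not depend on $n$, costs at most $\gamma n$ further entries for small $\gamma$.
\end{remark}

\begin{remark}[Choice of $\Phi$ and $\lambda$]
The first bound of Theorem \ref{thm:lower} covers plain nuclear norm minimization, where $\lambda=0$. In Corollary \ref{cor:sharp}, the choice $\lambda=1$ is optimal in $[0,1]$ up to the constant in the exponent. The second bound limits what a better $\Phi$ could achieve: at zero excess, no $\Phi$ tolerates an error above $C/\sqrt{\log n}$.
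\end{remark}

\section{Case Study: Cluster Priors}\label{sec:case}

We call $(\tU,\tV)$ a \emph{cluster prior} if each $\tu_i$ and each $\tv_j$ has at most one nonzero coordinate. Every rank-one prior is a cluster prior. So are the normalized indicator vectors of a partition, which are the singular factors in the clustering application of \cite{ZCL}. The next theorem is proved in Appendix \ref{app:cluster}.

\begin{theorem}\label{thm:cluster}
For all $r\ge1$ and $\eta_0\ge1$ there are $c,C,n_0>0$ such that the following hold for $n\ge n_0$ and $0<\eps\le c$.
\begin{enumerate}
\item[(a)] Every prior of coherence at most $\eta_0$ has $k(\eps)\le C\eps n$.
\item[(b)] Every cluster prior of coherence at most $\eta_0$ has $k(\eps)\ge c\eps n-\sqrt n$.
\end{enumerate}
\end{theorem}

\begin{remark}[Coherence does not determine the excess]
Let $r\ge2$, and let $\eps$ be a small multiple of $1/\log n$. Equal clusters have the best possible coherence $\eta=1$, yet they need an excess of order $n/\log n$. A dispersed prior of bounded coherence needs none. What matters is whether the rows point in enough different directions.
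\end{remark}

\section{Conclusion}\label{sec:con}

For fixed rank and a pattern that must serve a whole neighborhood of the prior, we have found how the excess of correlation maximization depends on the prior error. It is $ne^{-\Theta(1/\eps)}$ for incoherent dispersed priors of rank at least two. It is $\Theta(\eps n)$ for incoherent cluster priors when $\eps\ge Cn^{-1/2}$. We have not determined whether another $\Phi$ can attain the exponent $1/\eps^2$, and we have not tracked how the constants depend on $r$.

\appendices

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In Appendices \ref{app:lower} and \ref{app:route}, constants depend only on $r$ and $\eta_0$. Let $\tT$ be the tangent space at $\tU\tV^T$. We say that a matrix $Y$ \emph{carries} $w\in\R^n$ if $\cP_{\tT}Y=\diag(w)\tU\tV^T$. This relation is linear. If $Y$ carries $w$, the numbers $F_{ij}=Y_{ij}\ip{\tu_i}{\tv_j}$ satisfy
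\begin{equation}\label{flow}
\sum_jF_{ij}=w_i\norm{\tu_i}^2,\qquad \sum_iF_{ij}=\frac1n\sum_iw_i\ip{\tu_i}{\tv_j}^2 .
\end{equation}
We view $F$ as a flow from rows to columns. Theorem \ref{thm:lower} follows at once from the next two lemmas.

\begin{lemma}\label{lem:reduce}
Suppose that $\Omega$ works for $\lambda\Phi$ and has excess $k$. Then the following hold with $L=C/\eps^2$. If $\Phi=\tU\tV^T$ and $\lambda\in[0,1]$, they hold with $L=C/\eps$.
\begin{enumerate}
\item[(i)] No nonzero element of $\tT$ vanishes on $\Omega$. Hence $\dim(\R^\Omega\cap\tT^\perp)=k\ge0$.
\item[(ii)] There is a subspace $\cQ\subset\R^n$ of dimension at most $3r^2$ such that, for every $w\in[-1,1]^n$, some $Y\in\R^\Omega$ with $\norm Y\le L$ carries an element of $w+\cQ$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:route}
If (i) and (ii) hold with $L\ge1$, then $k+1\ge ne^{-CL}$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:reduce}]
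For (i) we use the averaging argument of rigidity theory \cite{CW}. Let $H=A\tV^T+\tU B^T$ vanish on $\Omega$, and put $X_t=(\tU+tA)(\tV+tB)^T$. Let $V$ be the polar factor of $\tV+tB$, and let $X_tV=U\Sigma$ be the polar decomposition. By continuity, $X_t\in\Ne$ for small $|t|$. The matrices $X_t$ and $X_{-t}$ differ by $2tH$, so they give the same program. Hence $H=0$.

For (ii) we rescale the rows of the prior. Put $a_i=\tu_i\tu_i^T$ and $\mathcal W=\{p\in\R^n:\sum_ip_ia_i=0\}$. Apply Proposition \ref{prop:auer} to the map $w\mapsto\sum_iw_ia_i$ on $[-1,1]^n$. This gives a subspace $\cQ_1$ of dimension at most $r^2$ such that each $w\in[-1,1]^n$ is congruent modulo $\cQ_1$ to some $p\in\mathcal W$ with $\norm p_\infty\le C_0:=1+2r^2$.

Call $d\in\R^n$ \emph{admissible} if $d^2-\mathbf 1\in\mathcal W$ and $\norm{d-\mathbf 1}_\infty\le\eps/\sqrt{\eta_0r}$, and write $D=\diag(d)$. Then $D\tU$ has orthonormal columns and $D\tU\tV^T\in\Ne$. Let $Z_d$ be the matrix given by Proposition \ref{prop:cert}(a). We have $DZ_d\tV=D^2\tU$ and $(DZ_d)^T\tU=\tV=\tV\tU^TD^2\tU$. Therefore
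\begin{equation}\label{scaled}
DZ_d\text{ carries }d^2,\qquad\norm{DZ_d}\le2,\qquad DZ_d-\lambda D\Phi\in\R^\Omega .
\end{equation}

1) \textbf{The case $\Phi=\tU\tV^T$, $\lambda\in[0,1]$.} The matrix $Y_d=DZ_d-\lambda D\Phi$ has norm at most $4$ and carries $d^2-\lambda d$. Given $p\in\mathcal W$ with $\norm p_\infty\le C_0$, take $d=\sqrt{\mathbf 1+\gamma p}$ with $\gamma=c\eps$. Then $Y_d-Y_{\mathbf 1}$ carries $(1-\lambda/2)\gamma p+O(\gamma^2)$, where the error is entrywise. For small $c$ we conclude that
\begin{equation}\label{approx}
\text{some $Y\in\R^\Omega$ with $\norm Y\le C/\eps$ carries a vector $p'$ with $\norm{p'-p}_\infty\le\tfrac1{100}$.}
\end{equation}
Now repeat the argument for $100(p-p')\in[-1,1]^n$, continue in this way, and sum the geometric series. This proves (ii) with $\cQ=\cQ_1$.

2) \textbf{Arbitrary $\Phi$.} We cancel $\Phi$ by a second difference. By Proposition \ref{prop:auer}, there is a set $R$ of at most $r^2$ rows such that each $a_i$ is a combination of $(a_l)_{l\in R}$ with coefficients in $[-2,2]$. Given $w\in[-1,1]^n$, choose $p\in\mathcal W\cap[-1,1]^n$ with $C_0p\in w+\cQ_1$.

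For $\theta=\pm1$ put $b^\theta=\sqrt{\mathbf 1+\theta p}$. A vertex of the polytope $\{\sigma\in[-1,1]^n:\sum_i\sigma_ib^\theta_ia_i=0\}$ has at most $r^2$ coordinates different from $\pm1$. Rounding them, as in \cite{BG}, gives a sign vector $\sigma^\theta$ for which $\sum_i\sigma^\theta_ib^\theta_ia_i$ is a combination of $(a_l)_{l\in R}$ with bounded coefficients. With $\gamma=c\eps$, $\beta=\sqrt{1-\gamma^2}$ and $\iota=\pm1$, set
\[
\hat d=\beta\mathbf 1+\iota\gamma\sigma^\theta b^\theta,\qquad\text{so that}\qquad \hat d^2-\mathbf 1=\theta\gamma^2p+2\iota\beta\gamma\sigma^\theta b^\theta .
\]
Changing the coordinates in $R$ by $O(\gamma)$ turns $\hat d$ into an admissible vector $d^{\theta,\iota}$, if $c$ is small.

Let $M(w)=\sum_{\theta,\iota}\theta\diag(d^{\theta,\iota})Z_{d^{\theta,\iota}}$ and $g(w)=\sum_{\theta,\iota}\theta d^{\theta,\iota}$. The vector $g(w)$ is supported on $R$. By \eqref{scaled}, $M(w)$ has norm at most $8$, carries a vector equal to $4\gamma^2p$ outside $R$, and equals $\lambda\diag(g(w))\Phi$ outside $\Omega$.

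Apply Proposition \ref{prop:auer} to $g$, and write $g(w)=\sum_lc_lg(w^l)$. Then $M(w)-\sum_lc_lM(w^l)$ lies in $\R^\Omega$ and has bounded norm. It carries an element of $(4\gamma^2/C_0)w+\cQ$, where $\cQ$ is spanned by $\cQ_1$, the vectors $w^l$ and the coordinate vectors of $R$. Multiplying by $C_0/(4\gamma^2)$ proves (ii).
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:route}}\label{app:route}

We build one flow for each row. Each flow has to spread from a single vertex over many vertices, and this has a logarithmic cost. A random test then shows that the average cost is $O(L)$.

We may assume that $n$ is large, $k\le n$ and $L\le\log n$, since the claim is otherwise immediate. Define $t>0$ by
\[
t^2=L^{-3}\sqrt{n/(k+1)} .
\]
It suffices to prove $\log t\le CL$, so we may also assume $t\ge1$.

1) \textbf{A linear choice of flows.} View $\Omega$ as a bipartite graph. For a vertex $x$, let $d_x$ be its degree, and let $Y_x$ be the corresponding row or column of $Y$. By (i), $d_x\ge1$. Let $\cQ'=\{(q_i\norm{\tu_i}^2)_i:q\in\cQ\}$. For a row $i$, let $\ell_i$ be the $i$th diagonal entry of the orthogonal projection onto $\cQ'$. For a column $x$, put $\ell_x=0$. Define a Euclidean norm on $\R^\Omega$ by
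\[
|Y|^2=\sum_x\omega_x\norm{Y_x}^2,\qquad\omega_x=d_x+n\ell_x .
\]
We have $\sum_x\omega_x\le Cn$, and so $|Y|\le C\sqrt n\norm Y$.

Let $\mathcal K$ be the space of matrices in $\R^\Omega$ that carry an element of $\cQ$. By (i), $\dim\mathcal K\le k+3r^2$. The matrices in $\R^\Omega$ that carry an element of $w+\cQ$ form a coset of $\mathcal K$. Let $B(w)$ be its element of least norm $|\cdot|$. The map $B$ is linear. Put $Y^s=B(e_s)$. For a uniform sign vector $\sigma$, property (ii) gives
\[
\sum_s|Y^s|^2=\E|B(\sigma)|^2\le CnL^2 .
\]
At least $n/(2\eta_0)$ rows have $\norm{\tu_s}^2\ge1/2$. By Markov's inequality, there is a set $\mathcal S$ of at least $cn$ rows $s$ with
\[
\norm{\tu_s}^2\ge\tfrac12,\qquad\omega_s\le C,\qquad|Y^s|\le CL .
\]
For $s\in\mathcal S$ define
\[
H_s=\{x:\norm{Y^s_x}>1/t\},\qquad\Gamma_s=\sum_{x\in H_s}\sqrt{d_x}\,\norm{Y^s_x}.
\]
Each $H_s$ has at most $t^2|Y^s|^2\le\Delta:=Ct^2L^2$ elements, where $\Delta\ge1$.

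2) \textbf{Each cost $\Gamma_s$ is large.} Fix $s\in\mathcal S$, and let $F$ be the flow \eqref{flow} of $Y^s$. Its vector $z$ of row sums satisfies $|z_i|\le C\sqrt{d_i}\norm{Y^s_i}$, so $\norm z\le CL$. The vector $z-\norm{\tu_s}^2e_s$ lies in $\cQ'$, so its $i$th entry is $O(L\sqrt{\ell_i})$. By \eqref{flow}, the column sums are $O(\norm z_1/n)=O(L/\sqrt n)$. Thus the net outflow at every vertex $x$ is
\begin{equation}\label{out}
\norm{\tu_s}^2\,1_{\{x=s\}}+O\bigl(L\sqrt{\omega_x/n}\bigr).
\end{equation}
Put $\tau_x=\norm{Y^s_x}/\sqrt{d_x}$. The outflow at $s$ is at least $1/4$ and at most $Cd_s\tau_s$, so $\tau_s\ge c$.

Let $\psi(y)=\log\max\{ty,1\}$, and note that $\psi(\tau_x)\le t^2\norm{Y^s_x}^2$. Multiply \eqref{out} by $\psi(\tau_x)$, use $\sqrt{\omega_x}\le\omega_x$, and sum over $x$. This gives
\begin{equation}\label{pot}
\sum_{(i,j)\in\Omega}F_{ij}\bigl(\psi(\tau_i)-\psi(\tau_j)\bigr)\ge\tfrac12\log t-C-\frac{CLt^2|Y^s|^2}{\sqrt n}\ge\tfrac12\log t-C' .
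\end{equation}
By the triangle inequality, the left side is at most
\[
C\sum_x\sum_{e\ni x}|Y^s_e|\,\bigl|\psi(|Y^s_e|)-\psi(\tau_x)\bigr| ,
\]
where $e$ runs over the edges at $x$. The terms with $x\notin H_s$ vanish. For $x\in H_s$, the inequality $y|\log y|\le1+y^2$ bounds the inner sum by
\[
\sum_{e\ni x}|Y^s_e|\,\Bigl|\log\frac{|Y^s_e|}{\tau_x}\Bigr|\le\sum_{e\ni x}\Bigl(\tau_x+\frac{|Y^s_e|^2}{\tau_x}\Bigr)=2\sqrt{d_x}\,\norm{Y^s_x}.
\]
With \eqref{pot}, we obtain
\begin{equation}\label{cost}
\log t\le C(1+\Gamma_s)\qquad(s\in\mathcal S).
\end{equation}

3) \textbf{The average cost is small.} Let $\chi_x$ be Bernoulli variables with mean $\rho=1/(2\Delta)$. Let $G_x\in\R^\Omega$ have standard Gaussian entries on the edges at $x$ and zeros elsewhere. All these variables are independent. Put
\[
G=\sum_x\chi_x\sqrt{d_x}\,G_x .
\]
Each $G_x$ has rank at most one, so $\E\norm G_*\le\rho\sum_xd_x\le C\rho n$.

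For fixed $Y\in\R^\Omega$ and given $\chi$, the trace inner product $\ip YG$ is a centered Gaussian with variance $\sum_x\chi_xd_x\norm{Y_x}^2$. Hence $\E\ip YG^2\le\rho|Y|^2$. Each $x\in H_s$ is the only element of $H_s$ with $\chi_x=1$ with probability at least $\rho/2$, and these events are disjoint. Hence
\begin{equation}\label{testlow}
\E|\ip{Y^s}G|\ge c\rho\,\Gamma_s .
\end{equation}

Let $(Z_l)$ be an orthonormal basis of $\mathcal K$ for $|\cdot|$. Given $G$, put $w_s=\operatorname{sign}\ip{Y^s}G$ for all rows $s$, and take $Y$ from (ii). Then $B(w)=Y-\sum_lc_lZ_l$ with $\sum_lc_l^2\le|Y|^2\le CnL^2$. Therefore
\[
\sum_s|\ip{Y^s}G|=\ip{B(w)}G\le L\norm G_*+CL\sqrt n\Bigl(\sum_l\ip{Z_l}G^2\Bigr)^{1/2}.
\]
The expectation of the right side is at most $CL\bigl(\rho n+\sqrt{\rho n(k+1)}\bigr)$. This is $O(L\rho n)$, because $(k+1)/\rho\le C\sqrt{n(k+1)}\le C'n$ by the choice of $t$. Now \eqref{testlow} gives $\sum_{s\in\mathcal S}\Gamma_s\le CLn$. So $\Gamma_s\le CL$ for some $s\in\mathcal S$, and \eqref{cost} yields $\log t\le CL$. \hfill$\blacksquare$

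\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

In Appendices \ref{app:upper} and \ref{app:truss}, constants depend only on $r$ and $\kappa$. An $r\times r$ matrix is \emph{well conditioned} if it and its inverse have norm at most a constant. A \emph{row block} is a set of $r$ rows whose vectors $\tu_i$ form a well-conditioned matrix. \emph{Column blocks} are defined in the same way.

A \emph{truss} is a directed multigraph of bounded degree without loops, together with a label $b_e\in\R^r$ on each edge and a set of nodes called \emph{ports}. If it has $N$ nodes and edge set $\mathcal E$, its \emph{surplus} is $|\mathcal E|-r(N-1)$. Consider loads $\ell_\nu\in\R^r$ on the nodes that sum to zero, with $\norm{\ell_\nu}\le L$ at ports and $\norm{\ell_\nu}\le1$ elsewhere. The truss is \emph{$L$-stable} if for all such loads there are scalars $|y_e|\le CL$ with
\begin{equation}\label{truss}
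\sum_{e\text{ leaves }\nu}y_eb_e-\sum_{e\text{ enters }\nu}y_eb_e=\ell_\nu\qquad\text{for every node }\nu .
\end{equation}
Thus an edge can transmit only multiples of its label. By scaling, an $L$-stable truss is $L'$-stable for all $L'\ge L$.

We need three lemmas. The first turns a truss into a pattern, and holds for every $r\ge1$.

\begin{lemma}\label{lem:pattern}
Let $L\ge\eta$, and consider the graph of a truss with at least $cn/L$ ports. Suppose that we are given a row block $I_\nu$ for each node, a column block $J_\nu$ for each port, and a column $j(e)$ with $\norm{\tv_{j(e)}}\le C$ for each edge, with no row or column used twice. Suppose that the labels $v_{j(e)}$ make the truss $L$-stable for every $U\Sigma V^T\in\Ne$. If $\eps L$ is below a constant that depends only on $r$ and the constants in these hypotheses, then some pattern whose excess is $r$ times the surplus works for $\tU\tV^T$.
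\end{lemma}

\begin{IEEEproof}
1) \textbf{The pattern.} Call the columns $j(e)$ \emph{links}, and call the rows outside all blocks $I_\nu$ \emph{free}. Give row $i$ the weight $1+\norm{\tu_i}^2$ and column $j$ the weight $1+\norm{\tv_j}^2$. Each weight is $O(L)$, and their total is $O(n)$. So we can greedily assign the free rows and the non-link columns to ports in such a way that $J_\nu$ goes to $\nu$ and each port receives weight $O(L)$. We observe
\begin{itemize}
\item each link $j(e)$ in the row blocks of the two ends of $e$;
\item each other column in the block $I_\nu$ of its port;
\item each free row in the block $J_\nu$ of its port.
\end{itemize}
The number of entries is
\[
2r|\mathcal E|+r(n-|\mathcal E|)+r(n-rN)=r(2n-r)+r\bigl(|\mathcal E|-r(N-1)\bigr).
\]

2) \textbf{Solving on the tangent space.} Fix $U\Sigma V^T\in\Ne$. Since $\eps$ is small, the blocks are also well conditioned for $u_i$ and $v_j$. Let $W$ be any matrix for which $f_i=\sum_jW_{ij}v_j$ and $g_j=\sum_iW_{ij}u_i$ satisfy
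\begin{equation}\label{loads}
\norm{f_i}\le1+\norm{\tu_i},\qquad\norm{g_j}\le1+\norm{\tv_j}.
\end{equation}
We construct $Y\in\R^\Omega$ with $\norm Y\le CL$ and $\cP_TY=\cP_TW$. The last condition consists of the row equations $\sum_jY_{ij}v_j=f_i$ and the column equations $\sum_iY_{ij}u_i=g_j$.

First solve the equation of each free row $i$ with its $r$ entries. These entries are $O(1+\norm{\tu_i})$. They contribute $O(L)$ in total to the equation of each column of $J_\nu$.

Next solve each column equation with the entries in one row block. Use the block of the tail of $e$ for a link $j(e)$, and the block of the port for any other column. These entries are $O(L)$ for the columns in the blocks $J_\nu$, and $O(1+\norm{\tv_j})$ for the other columns $j$.

Only the equations of the rows in the blocks remain. Their errors are recorded by the $r\times r$ matrices
\[
R_\nu=\sum_{i\in I_\nu}u_i\Bigl(f_i-\sum_jY_{ij}v_j\Bigr)^T .
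\]
These are $O(L)$ at ports and $O(1)$ elsewhere. Since all other equations hold,
\[
\sum_\nu R_\nu=\sum_iu_if_i^T-\sum_jg_jv_j^T=0 .
\]
Apply stability to each of the $r$ rows of these matrices. We obtain vectors $y_e\in\R^r$ of norm $O(L)$ with
\[
\sum_{e\text{ leaves }\nu}y_ev_{j(e)}^T-\sum_{e\text{ enters }\nu}y_ev_{j(e)}^T=R_\nu .
\]
For each edge $e$, change column $j(e)$ so that $\sum_iY_{i,j(e)}u_i$ increases by $y_e$ on the block of the tail and decreases by $y_e$ on the block of the head. This preserves the column equations and makes every $R_\nu$ zero. The vectors $u_i$ of a block are linearly independent, so all row equations now hold.

The link columns of $Y$ form a matrix with entries $O(L)$ and boundedly many nonzero entries in each row and column. The other columns form, after reordering, a block diagonal matrix with one block of Frobenius norm $O(L)$ for each port. Hence $\norm Y\le CL$.

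3) \textbf{The certificate.} Every matrix has a positive multiple that satisfies \eqref{loads}, so $\cP_T(\R^\Omega)=T$. Now take $W=(UV^T-\tU\tV^T)/\eps$. Then
\[
\eps f_i=(u_i-\tu_i)+(I-V^T\tV)\tu_i,\qquad\norm{I-V^T\tV}\le\norm{V-\tV}_F\le\eps ,
\]
and similarly for $g_j$. So \eqref{loads} holds. The matrix $Z=\tU\tV^T+\eps Y$ satisfies $\cP_TZ=UV^T$ and $\norm{\cP_{T^\perp}Z}\le\eps^2+C\eps L<1$. Proposition \ref{prop:cert}(b) applies.
\end{IEEEproof}

The second lemma finds many approximate linear copies of a fixed configuration in a dispersed list.

\begin{lemma}\label{lem:supply}
Fix nonzero vectors $b_1,\dots,b_m\in\R^r$, not necessarily distinct, and let constants depend on them as well. There are nonzero scalars $s_1,\dots,s_m$ with the following property. For large $n$, every $\kappa$-dispersed list $(\tv_j)$ contains $cn$ disjoint tuples $(j_1,\dots,j_m)$ of distinct indices, each with its own well-conditioned matrix $A$, such that $\norm{\tv_{j_t}-s_tAb_t}\le\delta$ for all $t$.
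\end{lemma}

\begin{IEEEproof}
Choose a unit vector $\xi$ that is orthogonal to no $b_t$, and put $s_t=1/\ip\xi{b_t}$. The ball $\mathcal B$ contains a ball of radius $\kappa/2$ whose center $z_0$ has norm at least $\kappa/2$. Let $Q$ vanish on $\xi$ and map $\xi^\perp$ isometrically onto $z_0^\perp$. Choose a constant $\rho>0$ with $\rho\norm{s_tb_t}\le\kappa/8$ for all $t$. For $\norm{z-z_0}\le\kappa/4$, put
\[
A_z=z\xi^T+\rho Q,\qquad\text{so that}\qquad s_tA_zb_t=z+\rho s_tQb_t .
\]
The vector $z$ is bounded and has distance at least $\kappa/4$ from $z_0^\perp$, so $A_z$ is well conditioned.

Let $z$ range over a $3\delta$-separated set of at least $c'\delta^{-r}$ such points. The ball of radius $\delta$ about $s_tA_zb_t$ lies in $\mathcal B$ and contains at least $\kappa\delta^rn\ge2m$ vectors of the list. For fixed $t$ these balls are disjoint. Suppose that at most $c''n$ indices have been used. Then at most $2mc''\delta^{-r}/\kappa$ points $z$ have a ball in which half of the vectors are used. For small $c''$, some other point $z$ remains, and it supplies one more tuple.
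\end{IEEEproof}

Our trusses have two kinds of parts. A \emph{bridge} consists of $r$ parallel edges whose labels form a well-conditioned basis. It can transmit any vector.

A \emph{gate} has a ratio $\alpha\in\{\frac12,2\}$, an input node $\nu$, and two output nodes $o,o'$, which may coincide. It is here that we need $r\ge2$. For $a\in\{1,\dots,r\}$, let $a'$ be the cyclic successor of $a$. For each $a$, the gate has two interior nodes $\nu_a,\nu_a'$ and the following edges:
\[
\begin{array}{ll}
\nu\to\nu_a&\text{with label }e_a,\\
\nu_a\to\nu_a'&\text{with label }e_a-\alpha e_{a'},\\
\nu_a\to o&\text{with labels }e_a+(1-\alpha)e_{a'}\text{ and }e_l\ (l\ne a,a'),\\
\nu_a'\to o'&\text{with label }e_a,\\
\nu_a'\to o&\text{with labels }e_l\ (l\ne a).
\end{array}
\]
The input and each interior node have exactly $r$ outgoing edges in the gate, and their labels form a basis. So a load at any of these nodes can be pushed to the outputs, with edge coefficients bounded by a constant times its norm. We have
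\[
e_a=\alpha\bigl(e_a+(1-\alpha)e_{a'}\bigr)+(1-\alpha)(e_a-\alpha e_{a'}).
\]
Hence a load $e_a$ at the input sends $(1-\alpha)e_a$ to $o'$, and the remainder $\alpha e_a$ to $o$. By linearity, \emph{every load $\ell$ at the input arrives as $\alpha\ell$ at $o$ and $(1-\alpha)\ell$ at $o'$.} These properties survive if we apply one well-conditioned matrix to all labels of the gate and multiply the labels by fixed nonzero scalars. We call the result a gate as well.

\begin{lemma}\label{lem:truss}
For all integers $S,h\ge1$ there is a truss made of gates and bridges with $h2^S$ ports, at most $ChS2^S$ nodes, and surplus at most $C(h-1)$. It is $S$-stable for every choice of the well-conditioned matrices in its parts. It remains $S$-stable when each label is changed by at most $c/S$.
\end{lemma}

Lemma \ref{lem:truss} is proved in Appendix \ref{app:truss}. We can now prove Theorem \ref{thm:upper}. We choose a small constant $c_1$ first and a small constant $c_2$ afterwards. Put $L=c_2/\eps$. The hypothesis $\eps\le c/\eta$ gives $L\ge\eta$ if $c\le c_2$.

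Let $S_0$ be the largest integer with $S_02^{S_0}\le c_1n$, and put $S=\min\{\lfloor L\rfloor,S_0\}$. Take $h=1$ if $S=S_0$, and $h=\lfloor c_1n/(S2^S)\rfloor$ otherwise. In both cases $c_1n/4\le hS2^S\le c_1n$. So the truss of Lemma \ref{lem:truss} has $O(c_1n)$ nodes and at least $c_1n/(4L)$ ports.

Apply Lemma \ref{lem:supply} to the list of all labels of the two gates, once for the rows and once for the columns. The list includes $e_1,\dots,e_r$, so each tuple contains a block. For small $c_1$ there are enough tuples for all row blocks, column blocks, bridges and gates.

For every matrix in $\Ne$, the vectors $v_{j(e)}$ are within $\eps+\delta$ of the labels of exact gates and bridges. Since $\eps\le c_2/S$ and $S\le\log_2n$, this change is allowed by Lemma \ref{lem:truss} for small $c_2$ and large $n$. The truss is therefore $S$-stable, and hence $L$-stable. Lemma \ref{lem:pattern} gives a working pattern of excess at most $C(h-1)$. This is zero if $S=S_0$. Otherwise it is at most $Cc_1n2^{-S}\le n2^{-c_2/\eps}$. \hfill$\blacksquare$

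\section{Proof of Lemma \ref{lem:truss}}\label{app:truss}

Every node below is an output of boundedly many gates. Pushing the loads of the interior nodes of the gates to the outputs therefore changes each other load by $O(1)$. So we may ignore those interior nodes when we route. The \emph{throughput} of a node is its own load plus all that it receives. The node passes its throughput on through the gate of which it is the input.

1) \textbf{Modules.} A module has a root and nodes $(s,t,z)$, where $1\le t\le s\le S$ and $z\in\{0,1\}^s$. Its ports are the nodes $(S,1,z)$. Each node $(s,t,z)$ is the input of a gate of ratio $\frac12$.
\begin{itemize}
\item For $t<s$, the outputs are $(s,t+1,z)$ and $(s,t+1,z')$, where $z'$ is $z$ with bit $t$ flipped.
\item For $t=s$, both outputs are $(s-1,1,z_1\cdots z_{s-1})$, which means the root if $s=1$.
\end{itemize}
Suppose that the loads in a module sum to zero, and have norm at most $S$ at the ports and at most $1$ elsewhere. We claim that all throughputs have norm at most $7S$.

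The sum of the throughputs of the layer $(s,1,\cdot)$ is the total load on this layer and the earlier ones. It equals minus the total load on the later nodes, so its norm is at most $2s2^s$. Any vector that leaves this layer is spread equally over the $2^{s-1}$ nodes $(s-1,1,\cdot)$. Each of these nodes thus receives a vector of norm at most $4s$ from this layer. It receives at most $2(s-1)$ from the loads of the layers in between. So its throughput has norm at most $6s$.

For fixed $s$, the largest norm of a throughput grows by at most $1$ from one layer to the next. This proves the claim. The throughput of the root is the total load, which is zero. So \eqref{truss} is solved in the module.

2) \textbf{Connections.} Take $h$ modules as the vertices of the graph in Proposition \ref{prop:exp}. For each edge $(\mathcal A,\mathcal A')$ of that graph, add a complete binary tree whose leaves are the ports of $\mathcal A'$. Match its $2^S-1$ branch nodes with all ports of $\mathcal A$ but one. Join the remaining port to the top of the tree by a bridge.

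Each branch node is the input of a gate of ratio $2$. The output $o'$ is its matched port, and the output $o$ is a new node. This new node is the input of a gate of ratio $\frac12$, whose outputs are the two children of the branch node. So a branch node with throughput $y$ sends $y$ to each child and $-y$ to its matched port.

It follows that sending $y$ across the bridge subtracts $y$ from every port of $\mathcal A$ and adds $y$ to every port of $\mathcal A'$. Thus one bridge moves the vector $2^Sy$ between the modules, with edge coefficients of size only $O(\norm y)$.

3) \textbf{Stability.} First push the loads of the trees to the ports. The throughputs grow by $O(1)$ at each level, so all ports end with loads $O(S)$. The total loads of the modules are now $O(S2^S)$, and they sum to zero. By Proposition \ref{prop:exp}, applied to each coordinate, we can make all these totals zero by sending vectors of norm $O(S)$ across the bridges. The loads at the ports remain $O(S)$. Step 1 completes the solution of \eqref{truss}, with all coefficients $O(S)$.

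Now change the labels by at most $c/S$. The same coefficients leave errors in \eqref{truss} that sum to zero and have norm at most $\frac12$, if $c$ is small. Route these errors in the same way, and repeat. The geometric series gives an exact solution with coefficients $O(S)$.

4) \textbf{Counting.} The degrees are bounded, and there are $N=O(hS2^S)$ nodes. Every node other than the $h$ roots has exactly $r$ outgoing gate edges. If the expander has $h'$ edges, the surplus is
\[
r(N-h)+rh'-r(N-1)=r(h'-h+1)\le C(h-1).
\]
This completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:cluster}}\label{app:cluster}

Constants now depend only on $r$ and $\eta_0$.

1) \textbf{The upper bound.} As long as at most $n/(2\eta_0r)$ rows have been used, the unused rows satisfy $\sum\tu_i\tu_i^T\succeq nI/2$. For every unit vector $x$, some unused row then has $\ip{\tu_i}x^2\ge1/2$. Choose $r$ rows in turn, each time with $x$ orthogonal to the previous choices. These rows form a block. So there are $cn$ disjoint row blocks, and likewise $cn$ disjoint column blocks.

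Put $L=c_2/\eps$ and $h=\lceil n/L\rceil$. Take the graph of Proposition \ref{prop:exp} on $h$ vertices. Make every vertex a port, and replace every edge by a bridge labeled by its own column block. This truss is $L$-stable for every matrix in $\Ne$, and its surplus is at most $C(h-1)\le Cn/L$. For small $\eps$ and large $n$, we have $L\ge\eta_0$ and there are enough blocks. Lemma \ref{lem:pattern} with a small $c_2$ proves (a).

2) \textbf{The lower bound.} Let $\Omega$ have excess $k$ and work for $\lambda\tU\tV^T$, where $\lambda\in[0,1]$. Let $I$ and $J$ be the rows and columns whose vectors have a nonzero first coordinate. Let $\mathcal G$ be the bipartite graph $\Omega\cap(I\times J)$ on $I\cup J$.

The graph $\mathcal G$ is connected. Otherwise, for a component $\Lambda$, the matrix with entries $\tu_{i1}\tv_{j1}(1_{\{i\in\Lambda\}}-1_{\{j\in\Lambda\}})$ would be a nonzero element of $\tT$ that vanishes on $\Omega$. This contradicts Lemma \ref{lem:reduce}(i). Moreover, each circulation $F$ on $\mathcal G$ gives an element $F_{ij}/(\tu_{i1}\tv_{j1})$ of $\R^\Omega\cap\tT^\perp$, a space of dimension $k$. So $\mathcal G$ consists of a spanning tree and at most $k$ further edges.

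Give each row $i\in I$ the mass $\norm{\tu_i}^2$, and give the columns no mass. The total mass is $n$. The tree has a vertex $x$ whose removal leaves components of mass at most $n/2$. The mass of $x$ is bounded, so some union $\Lambda$ of these components has mass between $n/4$ and $n/2$.

Let $p$ be $1$ on the rows of $\Lambda$ and $0$ outside $I$. On the other rows of $I$, let it be the constant in $[-1,0]$ for which $\sum_ip_i\norm{\tu_i}^2=0$. Then $p\in\mathcal W$. Take $Y$ from \eqref{approx}, and consider its flow \eqref{flow}. This flow vanishes on edges with exactly one end in $I\cup J$. The rows of $\Lambda$ send out at least $0.99\,n/4$, and its columns absorb at most $n/100$. So the net flow out of $\Lambda$ is at least $n/5$.

Every edge of $\mathcal G$ that leaves $\Lambda$ is either incident to $x$ or outside the tree. The row or column $Y_x$ has $\ell_1$ norm at most $\sqrt n\norm Y$, and every entry of $Y$ is at most $\norm Y$ in absolute value. Hence
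\[
\frac n5\le C\norm Y(\sqrt n+k)\le\frac{C'}{\eps}(\sqrt n+k),
\]
which proves (b). \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{CR} E.~J. Cand\`es and B.~Recht, ``Exact matrix completion via convex optimization,'' \emph{Found. Comput. Math.}, vol.~9, 2009.
\bibitem{ZCL} X.~Zhang, W.~Cui, and Y.~Liu, ``Matrix completion with prior subspace information via maximizing correlation,'' arXiv:2001.01152, 2020.
\bibitem{CT} E.~J. Cand\`es and T.~Tao, ``The power of convex relaxation: Near-optimal matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{Har} E.~Hariri, ``Optimal matrix completion,'' arXiv:2611.40571, 2026.
\bibitem{Yan} H.~Yan, Y.~Cao, Y.~Tong, Q.~Zhang, C.~Lu, X.~Hu, and B.~Zhou, ``Achieving order-optimal matrix completion via nuclear norm minimization,'' arXiv:2612.05894, 2026.
\bibitem{EYW} A.~Eftekhari, D.~Yang, and M.~B. Wakin, ``Weighted matrix completion and recovery with prior subspace information,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
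\bibitem{MPS} W.~Miao, S.~Pan, and D.~Sun, ``A rank-corrected procedure for matrix completion with fixed basis coefficients,'' \emph{Math. Program.}, vol.~159, 2016.
\bibitem{CAPT} D.~Cifuentes, S.~Agarwal, P.~A. Parrilo, and R.~R. Thomas, ``On the local stability of semidefinite relaxations,'' \emph{Math. Program.}, vol.~193, 2022.
\bibitem{BJ} S.~Bhojanapalli and P.~Jain, ``Universal matrix completion,'' in \emph{Proc. ICML}, 2014.
\bibitem{GTZ} S.~A. Goreinov, E.~E. Tyrtyshnikov, and N.~L. Zamarashkin, ``A theory of pseudoskeleton approximations,'' \emph{Linear Algebra Appl.}, vol.~261, 1997.
\bibitem{SC} A.~Singer and M.~Cucuringu, ``Uniqueness of low-rank matrix completion by rigidity theory,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~31, 2010.
\bibitem{LNPR} A.~Lew, E.~Nevo, Y.~Peled, and O.~E. Raz, ``Rigidity expander graphs,'' arXiv:2304.01306, 2023.
\bibitem{GOS} N.~Goyal, N.~Olver, and F.~B. Shepherd, ``Dynamic vs oblivious routing in network design,'' in \emph{Proc. ESA}, 2009; arXiv:1309.4140.
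\bibitem{Val} L.~G. Valiant, ``A scheme for fast parallel communication,'' \emph{SIAM J. Comput.}, vol.~11, 1982.
\bibitem{HLW} S.~Hoory, N.~Linial, and A.~Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol.~43, 2006.
\bibitem{CW} R.~Connelly and W.~Whiteley, ``Global rigidity: The effect of coning,'' \emph{Discrete Comput. Geom.}, vol.~43, 2010.
\bibitem{BG} I.~B\'ar\'any and V.~S. Grinberg, ``On some combinatorial questions in finite-dimensional spaces,'' \emph{Linear Algebra Appl.}, vol.~41, 1981.
\end{thebibliography}

\end{document}
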